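# The Price of Screening in Sparse Representation Classification: Kissing Numbers and a Sharp Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Chen, Dong and Priebe accelerated the sparse representation classifier (SRC) by replacing $\ell 1$ minimization with screening, and stated a consistency theorem for each fixed latent subspace mixture satisfying an angle condition. We determine how far this guarantee can be made uniform. With $K$ classes, latent dimension $d\ge3$ and $s\le n/2$ screened observations, the worst-case error is $\min\{1,Kd\,\tau_{d-1}/s\}$ up to absolute constants, where $\tau_{d-1}$ is the strict kissing number. The error of $\ell1$ minimization is at most $Kd/(n+1)$. For Gaussian latent variables and $s=n/\log n$, the worst-case error jumps from $0$ to $1$ at $d=(9.82\ldots)\log^2 n/\log\log n$.

## 1 Introduction

Many high-dimensional data sets lie near a union of subspaces, one for each class. The sparse representation classifier of Wright et al. [1] exploits this by writing a testing observation as a combination of a few training observations and choosing the class that contributes the best reconstruction. For independent subspaces, an exact representation found by $\ell1$ minimization uses only the correct class [2].

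This paper concerns the faster implementation of Shen, Chen, Dong and Priebe [3]. Following sure independence screening [4], it keeps the $s$ training observations most correlated with the testing observation and runs least squares on them. Theorem 2 of [3] states that its error tends to zero for every fixed mixture of independent subspaces, and the experiments there show accuracy close to that of $\ell1$ minimization.

However, that theorem gives no rate, and it holds the distribution fixed while the sample grows. The finite-sample results we know of need further assumptions. Heckel and Bölcskei [5] study the same screening and regression steps for clustering, with uniformly distributed data and conditions on the affinities between subspaces. You and Vidal [6] analyze basis pursuit and orthogonal matching pursuit through covering radii and angles. These results do not determine what screening costs under the model of [3].

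We answer this question with matching upper and lower bounds. For fixed $K$ and $s=n/\log n$, the error tends to zero uniformly in the following ranges.

| Method | Latent variable | Range of $d$ |
|---|---|---|
| $\ell1$ minimization | any density | $d=o(n)$ suffices |
| Screening | Gaussian | up to the sharp threshold $(9.82\ldots)\log^2n/\log\log n$ |
| Screening | any density | exactly when $d\,\tau_{d-1}=o(s)$, so $d=O(\log n)$ |

The loss is caused by hubs, which are observations close to many others [7]. Centering is known to reduce hubs [8], and the second row measures what remains for centered Gaussian classes. The counting in our first upper bound adapts Stone's lemma [9] and the kissing number bounds for nearest neighbor graphs [10], [11]. The Gaussian upper bound borrows from reverse water-filling in rate distortion theory [12].

Section 2 introduces the algorithm and the model. Section 3.1 gives a finite-sample bound, Section 3.2 shows that it cannot be improved, and Section 3.3 locates the Gaussian threshold. The proofs are collected in Section 4.

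## 2 Preliminary

### Notations

The testing pair $(x,y)$ and the training pairs $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of $(X,Y)\in\mathbb R^m\times[K]$, with $K\ge2$. The error of a classifier is $L(g_n)=P(g_n(X)\ne Y)$, averaged over the training data. Norms are Euclidean, and $\Delta(x,z)$ is the distance from $x$ to the line spanned by $z$.

The *strict kissing number* $\tau_r$ is the largest number of unit vectors in $\mathbb R^r$ with pairwise inner products less than $1/2$. A covering argument and the Kabatiansky–Levenshtein bound [13] give
$$2^{(0.2075-o(1))r}\le\tau_r\le2^{(0.401+o(1))r}.\tag{1}$$

### Sparse Representation Classification via Screening

Algorithm 2 of [3], denoted by $g_n^{scr}$, scales all observations to unit norm and takes three steps.

1. **Screening.** Let $\widehat{\mathcal X}$ consist of the $s$ training observations with the largest $|x_i^Tx|$, or equivalently the smallest $\Delta(x,x_i)$. The default is $s=\min\{\lfloor n/\log n\rfloor,m\}$.
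2. **Regression.** Compute the least squares coefficients $\hat\beta$ of $x$ on $\widehat{\mathcal X}$ by the Moore–Penrose inverse. Let $\widehat{\mathcal X}_k\hat\beta_k$ be the part of the fit contributed by class $k$.
3. **Classification.** Output the class $k$ that minimizes the angle between $x$ and $\widehat{\mathcal X}_k\hat\beta_k$.

We assign the angle $\pi/2$ to a zero reconstruction. Step 3 is the *angle rule*. The *magnitude rule* minimizes $\|x-\widehat{\mathcal X}_k\hat\beta_k\|$ instead. All our results hold for both rules and for any way of breaking ties. Positive rescaling of observations does not affect the output, so we may work with unnormalized vectors.

### Latent Subspace Mixture Model

**Definition.** The family $\mathcal M(K,d,m)$ consists of all distributions with $X=W_YU$ such that:

- $U\in\mathbb R^d$ has a density and is independent of $Y$;
- $W_1,\dots,W_K$ are nonzero $m\times d$ matrices;
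- the sum of their column spaces $\mathcal S_1,\dots,\mathcal S_K$ is direct.

The subfamily with $U\sim N(0,I_d)$ is denoted by $\mathcal G(K,d,m)$.

The third requirement is the *angle condition* of [3], and the density is our reading of a continuously supported latent variable. As in [3], the priors are arbitrary and the dimensions $d_k=\dim\mathcal S_k$ may differ.

We say that screening *misses* if $x\notin\operatorname{span}(\widehat{\mathcal X})$, and write $P_{\rm miss}$ for the probability of this event. Lemma 1 below shows that $L(g_n^{scr})\le P_{\rm miss}$. It also gives the benchmark
$$L(g_n^{\ell1})\le\frac{Kd}{n+1}\tag{2}$$
for $\ell1$ minimization with zero tolerance.

## 3 Main Results

### 3.1 A Finite-Sample Bound under the Angle Condition

**Theorem 1.** *Let $2\le d\le s\le n$. Every distribution in $\mathcal M(K,d,m)$ satisfies*
$$L(g_n^{scr})\le P_{\rm miss}\le\frac{(K-1)\,d\,\tau_{d-1}}{s-d+1}.$$

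The bound does not involve the ambient dimension, the priors, the latent density or the angles between the subspaces. For fixed $K$ and $d$, and $m\ge n/\log n$, it gives the uniform rate $O(\log n/n)$ at the default sparsity level. It also covers the fixed contamination model of [3, Theorem 3], which only replaces some rows of each $W_k$ by zero.

### 3.2 A Matching Lower Bound

Every factor in Theorem 1 is necessary.

**Theorem 2.** *Let $d\ge3$, $m\ge Kd$ and $1\le s\le n/2$, and put $\omega=(K-1)d\,\tau_{d-1}/s$. Then*
$$10^{-5}\min\{1,\omega\}\le\sup_{\mathcal M(K,d,m)}L(g_n^{scr})\le2\min\{1,\omega\}.$$
*Moreover, if $d\to\infty$, $\omega\to0$ and $s/n\to0$, then*
$$\sup_{\mathcal M(K,d,m)}P_{\rm miss}=(1+o(1))\,\omega.$$

The two bounds on the error match up to an absolute constant, although the estimates in (1) differ exponentially. Screening is therefore uniformly consistent if and only if $\omega\to0$. For fixed $K$ and $s\to\infty$, this holds when $d\le2.4\log_2s$ and fails when $d\ge4.9\log_2s$. Even if half of the sample is retained, screening needs exponentially many observations in $d$, while (2) needs linearly many.

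When $m$ is fixed, the default sparsity level is eventually $m$, so the worst-case error does not tend to zero at all. This does not contradict [3, Theorem 2], because the least favorable distribution depends on $n$.

The loss comes from using one cutoff for all classes. If $d$ is known and one keeps the $d$ best observations of each class, Lemma 1 gives the bound (2) again.

### 3.3 A Sharp Threshold under Gaussian Latent Variables

The latent density in Theorem 2 is built from a spherical code. For Gaussian classes, screening tolerates a larger dimension, and the critical value can be found with its constant. Define
$$\kappa=\max_{R>0}\frac{(1-e^{-R})^2}{R}=0.4072\ldots,\qquad\frac4\kappa=9.82\ldots.$$

**Theorem 3.** *Fix $K$ and $\varepsilon\in(0,1)$. Let $n\to\infty$, and suppose that $\ell=\log(n/s)$ satisfies $\ell\to\infty$ and $\ell=o(\log n)$. Put*
$$d^*=\frac4\kappa\cdot\frac{\log^2n}{\ell}.$$

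*(a) If $d\le(1-\varepsilon)d^*$, then $\sup_{\mathcal G(K,d,m)}L(g_n^{scr})\to0$.*

*(b) If $d\ge(1+\varepsilon)d^*$ and $m\ge Kd$, then $\sup_{\mathcal G(K,d,m)}L(g_n^{scr})\to1$.*

For $s=\lfloor n/\log n\rfloor$, the sample size needed for all Gaussian models of latent dimension $d$ is thus
$$n=\exp\Big\{(1+o(1))\sqrt{\tfrac{\kappa}{8}\,d\log d}\Big\}.$$
The example for (b) uses two classes whose principal angles depend only on $\varepsilon$. One class has vanishing prior, yet it supplies the entire screened set.

The failure is caused by unequal variances within a class. Indeed, if a model in $\mathcal G(K,d,m)$ has $W_k^TW_k=I_d$ for all $k$, and $2\le d\le s$, then
$$L(g_n^{scr})\le2\sqrt{Kd/(s-d+1)}.\tag{3}$$
Hence the threshold cannot be seen with data that are uniform on the unit sphere of each subspace, as in [5].

## 4 Proofs

### Theorem 1 Proof

Index the testing observation by $0$. Since $U$ has a density, almost surely any $d_k$ or fewer observations of class $k$ are linearly independent, and no two observations of the same class are orthogonal. We work on this event.

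**Lemma 1.** *(a) Screening misses if and only if $\widehat{\mathcal X}$ contains fewer than $d_y$ observations of class $y$. Any exact representation of $x$ leads to the correct label under both rules.*

*(b) If $Z\sim\mathrm{Bin}(n,p)$, then $P(Z<d)\le d/((n+1)p)$.*

*Proof.* Suppose $x=\sum_k\widehat{\mathcal X}_k\hat\beta_k$. The sum of the subspaces is direct, so $\widehat{\mathcal X}_y\hat\beta_y=x$ and all other reconstructions vanish. Both rules then output $y$. By linear independence, $x\in\operatorname{span}(\widehat{\mathcal X}_y)$ exactly when $\widehat{\mathcal X}_y$ has at least $d_y$ columns.

For (b), use $\mathbf 1\{Z<d\}\le d/(Z+1)$ and $E[1/(Z+1)]\le1/((n+1)p)$. ∎

Applying (b) to the size of each class and averaging over $y$ gives (2).

Call $i\in\{0,\dots,n\}$ *bad* if screening $x_i$ against the other $n$ observations, with some way of breaking ties, retains fewer than $d_{y_i}$ observations of its class. Fix such a set $I_i$ of $s$ indices for each bad $i$.

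**Lemma 2.** *For each index $j$ and class $k\ne y_j$, at most $d\,\tau_{d-1}$ bad indices $i$ of class $k$ have $j\in I_i$.*

*Proof.* Let $\mathcal B$ be the set of these indices, and take all observations to have unit norm. Since $x_j\notin\mathcal S_k$, its projection onto $\mathcal S_k$ is $ce$ for a unit vector $e\in\mathcal S_k$ and some $0\le c<1$.

Identify $\mathcal S_k$ with a subspace of $\mathbb R^d$. After changing signs, write
$$x_i=\cos a_i\,e+\sin a_i\,v_i\qquad(i\in\mathcal B),$$
where $a_i\in[0,\pi/2]$ and $v_i$ is a unit vector in $e^\perp\cong\mathbb R^{d-1}$. Order $\mathcal B$ by increasing $a_i$.

Suppose $h$ precedes $i$ and $v_h^Tv_i\ge1/2$. Then
$$x_i^Tx_h\ge\cos a_i\cos a_h+\tfrac12\sin a_i\sin a_h\ge\cos a_i.$$
The last inequality holds because the middle expression is concave in $a_h\in[0,a_i]$, with endpoint values $\cos a_i$ and $(1+\cos^2a_i)/2$. Since $x_i^Tx_h\neq0$ and $|x_i^Tx_j|=c\cos a_i$, we get $|x_i^Tx_h|>|x_i^Tx_j|$. Hence $h\in I_i$.

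As $i$ is bad, it has at most $d-1$ such predecessors. Greedy coloring therefore splits $\mathcal B$ into $d$ sets, in each of which the $v_i$ have pairwise inner products below $1/2$. Each set has at most $\tau_{d-1}$ elements. ∎

*Proof of Theorem 1.* Each $I_i$ contains at least $s-d+1$ indices of other classes. Counting the pairs $(i,j)$ with $i$ bad, $j\in I_i$ and $y_j\ne y_i$ gives
$$(s-d+1)\,\#\{\text{bad indices}\}\le(n+1)(K-1)d\,\tau_{d-1}.$$
By exchangeability, the probability that $0$ is bad equals the expected fraction of bad indices. Lemma 1(a) completes the proof. ∎

### Theorem 2 Proof

If $\omega<1$, then $s>2d$, so Theorem 1 gives $L(g_n^{scr})\le2\omega$. If $\omega\to0$, then $d/s\to0$ and $P_{\rm miss}\le(1+o(1))\omega$.

For the lower bounds, we surround large clusters of class $K$ by many small clusters of the other classes.

**The model.** Take $\tau_{d-1}$ unit vectors in $\mathbb R\oplus\mathbb R^{d-2}$ with pairwise inner products below $1/2$, and rotate them at random. Almost surely, each vector has at most one coordinate whose square is at least $1/2$. By symmetry of the coordinates, some rotation leaves
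$$T\ge\frac{d-2}{d-1}\,\tau_{d-1}\ge\frac{\tau_{d-1}}2$$
vectors $(\alpha_a,f_a)$, $a\in[T]$, with $\alpha_a^2<1/2$. In particular, $f_a\ne0$. Put $N=(K-1)T$.

In $\mathbb R^m$, choose mutually orthogonal subspaces consisting of a *base plane* $\mathbb R^2$ and $K-1$ copies of $\mathbb R^d$. Write latent vectors as $(p,v)\in\mathbb R^2\oplus\mathbb R^{d-2}$, and let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Define
$$W_k(p,v)=p+(\epsilon p,v)^{(k)}\quad(k<K),\qquad W_K(p,v)=Jp.$$
Here $p$ and $Jp$ lie in the base plane, and the superscript places a vector in the $k$th copy. The angle condition holds for every $\epsilon>0$.

Fix $q\in(0,1)$ and unit vectors $e_1,\dots,e_M\in\mathbb R^2$ with distinct polar angles in $(0,\pi/4)$. Give class $K$ the prior $1-q$, and divide $q$ equally among the other classes.

To generate $U$, draw independently and uniformly $c\in[M]$, $a\in[T]$, a scale $\sigma\in\{1,\rho\}$, and points $\eta,\zeta$ from the unit balls of $\mathbb R^2,\mathbb R^{d-2}$. Set
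$$U=\begin{cases}(-Je_c+\gamma\eta,\ \gamma\zeta)&\text{with probability }1-q,\\ (e_c+\delta\alpha_aJe_c+\gamma\eta,\ \delta f_a+\gamma\sigma\zeta)&\text{with probability }q.\end{cases}$$
Then $U$ has a density. We choose the parameters $\delta,\gamma,\rho,\epsilon\in(0,1)$ small, in this order, after all other parameters are fixed.

*Hub $c$* consists of the observations of class $K$ from the first case with index $c$. It has probability $(1-q)^2/M$. *Satellite $(c,a,k)$* consists of the observations of class $k<K$ from the second case with indices $c,a$. It has probability $q^2/(MN)$. A satellite observation is *outer* if $\sigma=1$ and *inner* if $\sigma=\rho$.

**Lemma 3.** *The small parameters can be chosen so that the following holds. Condition on the labels, cases, indices and scales of all observations. Suppose that $x$ belongs to a satellite with $j$ training observations, and that the hub with the same index $c$ has at least $s$ training observations.*

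*(a) If $j<d$, screening misses. If $j=0$, then $x$ is misclassified.*

*(b) If $j\le\min\{d,s\}-2$, $x$ is outer, and at least two of the $j$ observations are inner, then $x$ is misclassified with conditional probability at least $1/3$.*

*Proof.* First set $\gamma=\epsilon=0$. Hub $c$ is located at $e_c$. Its satellites are located at $e_c+\delta u_{a,k}$, where
$$u_{a,k}=\alpha_aJe_c+(0,f_a)^{(k)}.$$
These are unit vectors orthogonal to $e_c$. Their pairwise inner products are below $1/2$: within a class by the choice of vectors, and across classes because $\alpha_a\alpha_{a'}<1/2$.

For small $\delta$, the correlation between two different satellites of hub $c$ therefore satisfies
$$0<\frac{1+\delta^2u_{a,k}^Tu_{a',k'}}{1+\delta^2}<\frac1{\sqrt{1+\delta^2}}.$$
The right side is the correlation between a satellite and its hub. As $\delta\to0$, every remaining observation approaches a line spanned by some $e_{c'}$ with $c'\ne c$, or by some $Je_{c'}$. None of these lines contains $e_c$.

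Thus, for small $\delta$, a satellite observation ranks its own satellite first, its hub second, and everything else after them. The comparisons are strict, so they persist for small $\gamma$ and $\epsilon$, uniformly in $\rho$. Together with Lemma 1, this proves (a).

For (b), let $U_i=(p_i,v_i)$, $0\le i\le j$, be the latent vectors of $x=W_kU_0$ and of the training observations in its satellite. The screened set consists of these $j$ observations and at least two hub observations. The latter span the base plane almost surely. Hence the reconstruction of the correct class is $A=\sum_{i=1}^jc_iW_kU_i$, where the $c_i$ minimize
$$\Big\|v_0-\sum c_iv_i\Big\|^2+\epsilon^2\Big\|p_0-\sum c_ip_i\Big\|^2.$$
Since $j\le d-2$, the vectors $v_1,\dots,v_j$ are almost surely linearly independent. As $\epsilon\to0$,
$$x^TA\longrightarrow Z(\rho):=\sum_{i=1}^jc_i(\rho)\,U_0^TU_i,$$
where $c_i(\rho)$ are the least squares coefficients of $v_0$ on $v_1,\dots,v_j$.

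Number the inner observations $1,\dots,r$, with $r\ge2$, and change to the basis
$$v_1,\qquad(v_i-v_1)/\rho=\gamma(\zeta_i-\zeta_1)\ \ (2\le i\le r),\qquad v_i\ \ (r<i\le j).$$
As $\rho\to0$, the first vector tends to $\delta f_a\ne0$ and the others stay fixed. The limiting vectors are almost surely linearly independent, so the least squares coefficients in this basis converge to limits $b_1,\dots,b_j$. Consequently,
$$\rho Z(\rho)\longrightarrow Z_0:=\gamma\sum_{i=2}^rb_i\,p_0^T(\eta_i-\eta_1).$$

The $b_i$ depend only on the vectors $\zeta_i$. Given $\zeta_1,\dots,\zeta_j$, the coefficient $b_2$ is a nonzero linear functional of $v_0=\delta f_a+\gamma\zeta_0$, so $b_2\ne0$ almost surely. It follows that $Z_0\ne0$ almost surely. Changing the signs of $\eta_1,\dots,\eta_r$ shows that $P(Z_0<0)=1/2$.

There are only finitely many values of the variables on which we conditioned. By Fatou's lemma, we can choose $\rho$ and then $\epsilon$ so that $P(x^TA<0)\ge1/3$ for all of them.

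Finally, let $A'$ be the reconstruction of class $K$. Since $A+A'$ is an orthogonal projection of $x$, we have $x^TA+x^TA'\ge0$ and
$$\|x-A\|^2-\|x-A'\|^2=x^TA'-x^TA.$$
If $x^TA<0$, then $x^TA'>0$, and both rules prefer class $K$ to the correct class. ∎

*Proof of the lower bounds.* Put
$$M=\Big\lfloor\frac n{2s}\Big\rfloor\ge\frac n{4s},\qquad\lambda_0=\min\Big\{\frac d4,\frac n{100MN}\Big\}\le\frac s{25}.$$
Let $\lambda=\lambda_0$ if $\lambda_0\ge16$, and $\lambda=\lambda_0/32$ otherwise. Choose $q^2=\lambda MN/n$. Then
$$\frac{\min\{1,\omega\}}{3200}\le q^2\le\frac1{100}.$$

With probability $q^2$, the testing observation belongs to a satellite. Given this, $j$ is binomial with mean $\lambda$. Given also any value $j\le2\lambda$, the size of the hub is binomial with mean at least $0.96n\cdot0.81/M\ge s$. A binomial median is at least the integer part of the mean, so the hub has at least $s$ members with probability at least $1/2$.

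If $\lambda_0<16$, then $P(j=0)\ge1-\lambda\ge1/2$. Lemma 3(a) gives an error of at least $q^2/4$.

If $\lambda_0\ge16$, then $2\lambda\le\min\{d,s\}-2$. By Chebyshev's inequality, $j>2\lambda$ has probability at most $1/16$, and having fewer than two inner observations has probability at most $8/49$. The testing observation is outer with probability $1/2$. Lemma 3(b) gives an error of at least
$$q^2\cdot\tfrac34\cdot\tfrac12\cdot\tfrac12\cdot\tfrac13=q^2/16.$$
In both cases the error is at least $10^{-5}\min\{1,\omega\}$.

For the last assertion, fix $\xi\in(0,1)$ and instead take $M=\lfloor\xi n/s\rfloor$, $\lambda=\xi d$ and $q^2=\lambda MN/n$. Then $q^2=(\xi^2+o(1))\omega\to0$. Given that $x$ belongs to a satellite, $j<d$ with probability tending to one. The hub size then has mean at least $(1/\xi-o(1))s$, so it is at least $s$ with probability tending to one. Lemma 3(a) gives $P_{\rm miss}\ge(\xi^2-o(1))\omega$. Let $\xi\to1$. ∎

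### Theorem 3 Proof

Part (a) uses two lemmas. The first reduces the problem to finding a suitable radius around the testing observation.

**Lemma 4.** *Let $s\ge d$. Suppose that each class $k$ has a set $G$ and a function $r$ such that, for $X$ and $X'$ drawn from that class,*

1. *$P(X\notin G)\le p_1$;*
2. *$P(X\in G,\ \Delta(X,z)\le r(X))\le p_2$ for every $z\notin\mathcal S_k$;*
3. *$P(\Delta(x,X')\le r(x))\ge p_3$ for every $x\in G$.*

*Then*
$$L(g_n^{scr})\le p_1+\frac{np_2}{s-d+1}+\frac{Kd}{(n+1)p_3}.$$

*Proof.* Call $x_i$ *near* if $\Delta(x,x_i)\le r(x)$. By Markov's inequality and Lemma 1(b), outside an event of the stated probability there are at most $s-d$ near observations of other classes and at least $d$ of class $y$.

Either screening retains every near observation, or all $s$ retained observations are near. In both cases it retains at least $d$ observations of class $y$. Apply Lemma 1(a). ∎

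To obtain (3), we may assume $Kd\le s-d+1$. Put $u=\sqrt{Kd(s-d+1)}/n$, and choose $r(x)$ proportional to $\|x\|$ so that the probability in condition 3 equals $u$. Replacing $z$ by its projection onto $\mathcal S_k$, or by any nonzero vector of $\mathcal S_k$ if that projection vanishes, cannot increase $\Delta(x,z)$. By rotation invariance, Lemma 4 applies with $p_1=0$ and $p_2=p_3=u$, which gives (3).

**Lemma 5.** *Let $t\to\infty$ and $D/t\to\infty$. Uniformly over centered Gaussian classes of rank at most $D$, the conditions of Lemma 4 hold with*
$$p_1=O(t^{-1/2}),\qquad p_2=7\sqrt t\,e^{-t},\qquad p_3=\exp\big\{-(\tfrac12+o(1))\sqrt{\kappa tD}\big\}.$$

*Proof.* For rank one, take $r=0$. Otherwise, write the coordinates of $X$ in an eigenbasis as $\sqrt{\lambda_i}\,g_i$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $g_i$ are independent standard normal variables.

*Step 1: choice of scale.* For $\lambda>0$, define
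$$b=\frac\lambda{1+\lambda},\qquad R=\max\Big\{0,\frac12\log\frac{2\lambda}\kappa\Big\},\qquad\nu=\lambda e^{-2R}=\min\{\lambda,\kappa/2\},$$
and put $f(\lambda)=\nu+\kappa R-b(1-b)$. The definition of $\kappa$ gives
$$b=\min_{w\in\mathbb R}\{w^2+\lambda(1-w)^2\}\le(1-e^{-R})^2+\lambda e^{-2R}\le\kappa R+\nu.\tag{4}$$
Hence $f(\lambda)\ge b^2$. For $\lambda\le\kappa/2$, direct calculation gives $f(\lambda)=(2+\lambda)b^2\ge2b^2$. By continuity and the behavior at $0$ and $\infty$,
$$|\nu-b(1-b)|=O(b^2),\qquad\log(1+\lambda)-b=O(f(\lambda)).\tag{5}$$

In the rest of this proof, **all sums run over $i\ge2$**. The function $f$ is continuous, and tends to $0$ at $0$ and to $\infty$ at $\infty$. The lemma is invariant under rescaling $X$, so we may assume
$$\sum f(\lambda_i)=3\kappa t.$$

Let $S=\sum b_i$ and $B=\sum b_i^2$, and let $B_0$ be the part of $B$ from indices with $\lambda_i\le\kappa/2$. Then $B+B_0\le3\kappa t$. The other $b_i$ are bounded away from zero, so Cauchy–Schwarz gives $S\le\sqrt{DB_0}+O(t)$. The function $(3\kappa t-w)\sqrt w$ is largest at $w=\kappa t$. Therefore
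$$S=O(\sqrt{tD}),\qquad BS\le(2+o(1))\,\kappa t\sqrt{\kappa tD}.\tag{6}$$

*Step 2: the set and the radius.* Let $G$ be defined by
$$\Big|\sum\big(\nu_i-b_i(1-b_i)\big)(g_i^2-1)\Big|\le t^{3/4},\qquad\sum b_i^2g_i^2\le B+t^{3/4},\qquad t^{-1}\le|g_1|\le t^{1/4}.$$
Both sums have variance $O(t)$, by (5) and $B=O(t)$. Thus $P(X\notin G)=O(t^{-1/2})$. Set
$$r(x)^2=\sum b_i(1-b_i)g_i^2+2\kappa t-2t^{3/4}.$$

*Step 3: a fixed line is rarely near.* For standard normal $g$ and real $w$,
$$E\exp\Big\{\frac{\nu g^2-(\sqrt\lambda\,g-w)^2}\kappa\Big\}\le e^{-R}.$$
Indeed, the expectation equals $\sqrt{\kappa/(2\lambda)}$ when $\lambda\ge\kappa/2$, and equals $\exp\{w^2(2\lambda-\kappa)/\kappa^2\}$ otherwise.

Multiply these inequalities over all coordinates, including the first, and apply Markov's inequality. For every fixed $v\in\mathbb R^m$ we get
$$P\Big(\|X-v\|^2\le\sum(\nu_ig_i^2+\kappa R_i)-\kappa t\Big)\le e^{-t-R_1}.\tag{7}$$
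A component of $v$ orthogonal to the support of $X$ only increases the distance.

Let $z$ be a unit vector. Except with probability $2e^{-t}$, we have $|X^Tz|\le\sqrt{2t\lambda_1}\le\sqrt t\,e^{R_1}$. Apply (7) to $v=jz$ for the at most $5\sqrt t\,e^{R_1}$ integers with $|j|\le\sqrt t\,e^{R_1}+1$. The integer nearest to $X^Tz$ satisfies $\|X-jz\|^2\le\Delta(X,z)^2+1/4$. So, except with probability $7\sqrt t\,e^{-t}$,
$$\Delta(X,z)^2>\sum(\nu_ig_i^2+\kappa R_i)-\kappa t-\tfrac14.$$
On $G$, the right side is at least
$$\sum b_i(1-b_i)g_i^2+\sum f(\lambda_i)-t^{3/4}-\kappa t-\tfrac14>r(X)^2.$$
This proves condition 2.

*Step 4: the correct class is near often enough.* Fix $x\in G$, and let $g_i'$ be the standardized coordinates of $X'$. Put
$$h_0^2=\max\Big\{1,\frac S{2\kappa t-3t^{3/4}}\Big\}=O(\sqrt{D/t}).$$
Consider the event that $h=g_1'/g_1$ lies in $[h_0,(1+1/t)h_0]$. It asks $g_1'$ to lie in an interval of length at least $t^{-2}$ within distance $2h_0t^{1/4}$ of the origin. Its probability is therefore at least $\exp\{-o(\sqrt{tD})\}$.

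Condition on any such $g_1'$. Let $P$ be the true law of $(g_i')_{i\ge2}$, and let $Q$ be the law under which
$$g_i'=hb_ig_i+\sqrt{1-b_i}\,w_i,$$
with independent standard normal $w_i$. The first coordinate of $x-X'/h$ vanishes, and $\lambda_i(1-b_i)=b_i$. Under $Q$, therefore,
$$\Delta(x,X')^2\le\|x-X'/h\|^2=\sum b_i\big(\sqrt{1-b_i}\,g_i-w_i/h\big)^2.$$
The last sum has mean $\sum b_i(1-b_i)g_i^2+S/h^2\le r(x)^2-t^{3/4}$. Its variance is at most $\sum b_i^2(4g_i^2+2)=O(t)$. Hence the event $\mathcal E=\{\Delta(x,X')\le r(x)\}$ has $Q(\mathcal E)=1-o(1)$.

By (5) and (6), the relative entropy satisfies
$$\begin{aligned}\mathrm{KL}(Q\|P)&=\frac{h^2}2\sum b_i^2g_i^2+\frac12\sum\big(\log(1+\lambda_i)-b_i\big)\\&\le\frac{BS}{4\kappa t}+o(\sqrt{tD})\le\big(\tfrac12+o(1)\big)\sqrt{\kappa tD}.\end{aligned}$$
The data processing inequality gives $Q(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\log2$. Integrating over $g_1'$ proves condition 3. ∎

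*Proof of Theorem 3(a).* Take $t=(1+\varepsilon)\ell$ and $D=(1-\varepsilon)d^*$. Then $D/t\to\infty$ and
$$\tfrac12\sqrt{\kappa tD}=\sqrt{1-\varepsilon^2}\,\log n.$$
Also $d=O(\log^2n)$ and $s=n^{1-o(1)}$. Lemmas 4 and 5 give, uniformly over the models,
$$L(g_n^{scr})\le O(\ell^{-1/2})+O(\sqrt\ell\,e^{-\varepsilon\ell})+n^{\sqrt{1-\varepsilon^2}-1+o(1)}\longrightarrow0.\qquad∎$$

*Proof of Theorem 3(b).* Let $R$ attain the maximum defining $\kappa$. Put $b=1-e^{-R}$ and $\lambda=b/(1-b)$, so that $b^2=\kappa R$ and $\lambda e^{-2R}=b-b^2$. Fix $\delta>0$ small enough that
$$(1-\delta)^5(1+\varepsilon)>1,\qquad b^2-\lambda\delta^2>(1-\delta)^2b^2.\tag{8}$$
Set
$$p=\lfloor(1-\delta)\ell/R\rfloor,\qquad d'=d-p,\qquad\sigma=(1-\delta)\,b\sqrt{p/d'}.$$
Then $p\to\infty$, $d'\sim d$ and $d'/\log n\to\infty$.

Write $U=(g,\zeta)\in\mathbb R^p\oplus\mathbb R^{d'}$, and define
$$W_1U=(\sqrt\lambda\,g,\ \sqrt\sigma\,\zeta,\ 0),\qquad W_2U=(g,\ 0,\ \delta g).$$
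All principal angles between these subspaces equal $\arctan\delta$. Give the classes the priors $1-1/\ell$ and $1/\ell$. Place any further classes on orthogonal lines, with prior zero.

With probability tending to one, the testing observation $x=W_1(g,\zeta)$ is of class 1 and satisfies $\|g\|^2\sim p$ and $\|\zeta\|^2\sim d'$. Condition on such an $x$.

First consider a training observation $z=W_2(g',\zeta')$. The squared sine of the angle between $g$ and $g'$ has the $\mathrm{Beta}((p-1)/2,1/2)$ distribution. It is thus at most $e^{-2R}$ with probability $e^{-(1+o(1))Rp}$. The expected number of such training observations is $se^{(\delta-o(1))\ell}$, so there are at least $s$ of them with probability tending to one. Each satisfies
$$\Delta(x,z)^2\le\sigma\|\zeta\|^2+(b-b^2+\lambda\delta^2)\|g\|^2.\tag{9}$$

Next consider a training observation $x'=W_1(g',\zeta')$. The variables $H_1=g^Tg'/\|g\|$ and $H_2=\zeta^T\zeta'/\|\zeta\|$ are independent and standard normal. For every real $c$, the identity in (4) and the inequality $2uv\le u^2+v^2$ give
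$$\lambda\|g-cg'\|^2\ge\lambda(\|g\|-cH_1)^2\ge b\|g\|^2-c^2H_1^2,$$
$$\sigma\|\zeta-c\zeta'\|^2\ge(\sigma-\sigma^2)\|\zeta\|^2+c^2(\sigma\|\zeta'\|^2-H_2^2).$$
Thus, whenever $H_1^2+H_2^2\le\sigma\|\zeta'\|^2$,
$$\Delta(x,x')^2\ge\sigma\|\zeta\|^2+b\|g\|^2-\sigma^2\|\zeta\|^2.$$
Since $\sigma^2\|\zeta\|^2\sim(1-\delta)^2b^2\|g\|^2$, the second inequality in (8) shows that this exceeds the right side of (9) for large $n$.

It remains to bound the exceptional event. The chi-square tail bounds give
$$P(H_1^2+H_2^2>\sigma\|\zeta'\|^2)\le e^{-\delta^2d'/4}+e^{-(1-\delta)\sigma d'/2}.$$
The first term is $o(1/n)$ because $d'/\log n\to\infty$. The second is $o(1/n)$ by (8), since
$$\tfrac12(1-\delta)\sigma d'=\tfrac12(1-\delta)^2b\sqrt{pd'}\ge(1-o(1))\sqrt{(1-\delta)^5(1+\varepsilon)}\,\log n.$$
By a union bound, with probability tending to one at least $s$ observations of class 2 outrank every training observation of class 1. The screened set then consists entirely of class 2, and both rules misclassify $x$. ∎
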